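# Gradient Descent Can Switch Off Normalization-Free ResNets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Normalization-free residual networks (N-F ResNets) multiply each residual block by a trainable scalar gate. Zhang, Ling, Lin and Lin state that gradient descent (GD) trains wide N-F ResNets at a linear rate set by the Gram matrix of the last block, as it does when the gates are fixed. We show that this is false in general and identify the rate that replaces it. We work at fixed depth, with a smooth odd sigmoidal activation such as tanh, standard Gaussian initialization of all layers, small step sizes, and width tending to infinity. First, on $n$ well-spread inputs with arbitrary bounded labels, GD drives all gates to $\tilde O(n^{-1/2})$ and keeps them there. The deep network then follows its one-hidden-layer subnetwork. Second, the kernel rate of that subnetwork is valid on all data, and its constant cannot be improved. Third, for a scaled erf activation and any depth of at least three, we construct data on which GD gains essentially nothing over the zero predictor for $\exp(n^{c})$ iterations. When the activation scale is a suitable power of $n$, the same network with frozen gates converges in polynomially many iterations.**

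## I. Introduction

SkipInit [2], ReZero [3] and Fixup [4] train residual networks without normalization by placing a trainable scalar on each residual branch. We call this scalar a *gate*. Zhang et al. [1] study the model

$$
\begin{aligned}
x^{(1)}&=\sqrt{c_\sigma/m}\;\sigma(\mathbf W^{(1)}x),\\
x^{(h)}&=x^{(h-1)}+\frac{\alpha_h}{H\sqrt m}\,\sigma(\mathbf W^{(h)}x^{(h-1)}),\qquad 2\le h\le H,\\
f(x)&=a^\top x^{(H)},
\end{aligned}\tag{1}
$$

where $m$ is the width, $c_\sigma=1/E\sigma(Z)^2$ for $Z\sim\mathcal N(0,1)$, and the gates start at $\alpha_h=1$. Their Theorem 1 states that, for large $m$ and step size $\eta=O(\lambda_0H^2/n^2)$, the predictions $u(k)$ satisfy

$$\|y-u(k)\|^2\le(1-\eta\lambda_0/2)^k\,\|y-u(0)\|^2.\tag{2}$$

Here $\lambda_0$ is the least eigenvalue of the limiting initial Gram matrix of the last block. Du et al. [5] proved this bound for fixed gates.

One might expect that training the gates can only improve (2). However, extra width does not keep a gate near its initial value. At initialization each block adds random noise to all $n$ predictions, and its gate can remove all of that noise at once. GD therefore closes the gates before the blocks have learned anything.

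Our contributions, all at fixed depth and large width under Assumptions 1 and 2 below, are as follows.

- **The gates collapse.** If the inputs have large effective rank, all gates become small in time $\eta k=\tilde O(1/n)$. On well-spread inputs they stay small, and the gradients of all residual blocks vanish as $n$ grows (Theorems 1 and 2).
- **The optimal rate is the shallow one.** For small steps, (2) holds with $\lambda_0/2$ replaced by $(2-\varepsilon)\lambda_*$, where $\lambda_*$ is the least kernel eigenvalue of the network without its residual blocks. With $(2+\varepsilon)\lambda_*$ it fails on orthonormal inputs, however large $\lambda_0/\lambda_*$ is (Theorem 3).
- **Training the gates can cost $\exp(n^c)$ iterations.** For scaled erf activations and $H\ge3$, we give explicit data on which this happens. No polynomial in $n/\lambda_0$ of activation-independent degree bounds the training time. With a scale that grows with $n$, frozen gates need only polynomial time (Theorem 4).

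## II. Related Work

### A. N-F ResNets

Bachlechner et al. [3] report that a ReZero Transformer started at $\alpha=1$ spends roughly its first 50 iterations pushing the gates to small values. Theorem 1 proves an effect of this kind for (1). Their gates later reopen, which Theorem 2 excludes in our regime. Arditi et al. [6] observe residual branches collapsing when SGD learns the identity map. Their mechanism is gradient noise, whereas ours acts under full-batch GD for arbitrary bounded labels.

### B. Theoretical analysis of neural networks

Wide networks with fixed scales follow a constant tangent kernel and converge linearly [5], [7], [8]. In that regime the random initial output affects generalization [9], but it does not change the kernel. Our wide limit uses Yang's theorem [10] and the small-Hessian argument of Liu, Zhu and Belkin [11], which we extend to gates that move by order one.

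Several causes of slow training are known. Smooth activations give tiny kernel eigenvalues on low-dimensional data [12], and high frequencies on a circle are learned slowly [13]. We use both ideas in our construction. Extra neurons [14] or badly placed shortcuts [15] can turn linear convergence into sublinear convergence. Scalar deep linear networks can need time exponential in their depth [16].

In Theorem 4 the depth is fixed, the width is arbitrarily large, and the initial kernel can be polynomially well conditioned. GD itself destroys the conditioning. We know of no earlier lower bound of this kind for trainable gates.

## III. Preliminaries

### A. Notations

The inputs $x_1,\dots,x_n$ are unit vectors, and $|y_i|\le y_{\max}$. Norms are Euclidean or operator norms.

TABLE I: MAIN NOTATIONS

| Notation | Description |
|---|---|
| $\boldsymbol\rho$, $\boldsymbol\rho^{\circ j}$ | The matrix $(\langle x_i,x_l\rangle)_{i,l}$ and its entrywise powers |
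| $\alpha$ | The gate vector $(\alpha_2,\dots,\alpha_H)$, with $H\ge2$ |
| $\mathbf G^{(h)}(k)$ | Gram matrix of the gradients $\partial u_i(k)/\partial\mathbf W^{(h)}$ |
| $u^{\rm sh}(k)$ | Predictions of $a^\top x^{(1)}$ trained alone from the same initialization |
| $\Theta_*$, $\lambda_*$ | Limiting tangent kernel matrix of $a^\top x^{(1)}$, and its least eigenvalue |

*Assumption 1:* All entries of $\mathbf W^{(h)}(0)$ and $a(0)$ are independent $\mathcal N(0,1)$. The initial gates are deterministic with $|\alpha_h(0)|\le1$. Whenever $\lambda_0$ appears, $\alpha_h(0)=1$.

*Assumption 2:* $\sigma=S\phi$ with $S\ge1$. The function $\phi$ is analytic, odd, strictly increasing and bounded, and each of its derivatives is bounded.

*Remark 1:* Examples are tanh, erf and arctan. All such $\sigma$ satisfy the activation assumption of [1]. That paper writes the weight variance as $1/m$ and then extracts this factor. For $a$, variance one is the choice of [5] and is required by Lemma 1 of [1], because variance $1/m$ would give $\mathbf G^{(H)}(0)\to0$.

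The next assumption is used only where stated. It holds with high probability for $n=O(d)$ uniform points on the sphere in $\mathbb R^d$.

*Assumption 3 (Well-spread inputs):* $\|\boldsymbol\rho\|\le\Lambda$ for a constant $\Lambda$, and $|\langle x_i,x_l\rangle|\le1/2$ for $i\ne l$.

### B. Problem Setup

GD with constant step size $\eta$ is applied to $\mathcal L=\frac12\|u-y\|^2$ in all parameters $\mathbf W^{(h)}$, $a$ and $\alpha$. We use the rescaled gates $b=S\alpha/H$. With $\kappa=S^2/H^2$, they satisfy $b^+=b-\eta\kappa\nabla_b\mathcal L$ and $\|b(0)\|\le S/2$, where $^+$ denotes the next iterate.

A statement holds *at large width with probability $1-\delta$* if the following is true. For each horizon $T$ there is $m_0$ such that, for every $m\ge m_0$, the statement holds for all iterations $k\le T$ with probability at least $1-\delta$. We do not quantify $m_0$. This suffices to test (2), which is asserted for all sufficiently large $m$.

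## IV. Main Results

### A. Collapse of the gates

*1) Proof sketch:* At infinite width the network is linear in its weights but not in its gates. The noise from the residual blocks adds at least $cn\|b\|^2$ to the loss. This noise is independent of the labels and of the first layer's output, so on well-spread data its correlation with them is only about $\sqrt n\|b\|$. The gates therefore fall to about $n^{-1/2}$ in time about $1/n$. The blocks then learn at a speed proportional to $\|b\|$, and the shallow subnetwork fits the data before the gates can recover.

*2) Detailed results:* Since the gates move, we need kernels that compare two gate vectors.

*Definition 1:* For $\rho\in[-1,1]$ and gate vectors $b,b'$, put $b_1=b_1'=\sqrt{c_\phi}$, $\Sigma_0=\rho$ and $q_h(b)=\Sigma_h(1;b,b)$. For $h\ge1$, let $(\xi,\xi')$ be centered Gaussian with variances $q_{h-1}(b),q_{h-1}(b')$ and covariance $\Sigma_{h-1}(\rho;b,b')$. Define

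$$
\begin{aligned}
Q_h&=E\phi(\xi)\phi(\xi'),\qquad \dot Q_h=E\phi'(\xi)\phi'(\xi'),\qquad \Sigma_h=\sum_{l=1}^hb_lb_l'Q_l,\\
\Theta_h&=b_hb_h'\,\Sigma_{h-1}\dot Q_h\prod_{l>h}(1+b_lb_l'\dot Q_l),\qquad \Sigma=\Sigma_H,\qquad\Theta=\Sigma+\sum_{h=1}^H\Theta_h .
\end{aligned}\tag{3}
$$

Applying these functions entrywise to $\boldsymbol\rho$ gives matrices $\Sigma(b,b')$, $\Theta_h(b,b')$ and $\Theta(b,b')$. We have $\Theta_*=\Theta(0,0)$. The matrix $\mathbf K^{(H)}$ of [1] is $\Theta_H(b(0),b(0))$, and $\lambda_0$ is its least eigenvalue.

Let $g(b)\in\mathbb R^n$ be a centered Gaussian process with covariance $\Sigma$. Let $\Phi(b)$ be linear maps from a Hilbert space to $\mathbb R^n$ with $\Phi(b)\Phi(b')^*=\Theta(b,b')$. The *limit model* is GD in $(\alpha,w)$ with predictions

$$u=g(b)+\Phi(b)w,\qquad w(0)=0.\tag{4}$$

*Lemma 1 (The wide limit):* Fix the data, $\eta$ and $T$. As $m\to\infty$, the variables $b(k),u(k),u^{\rm sh}(k),\mathbf G^{(h)}(k)$ for $k\le T$ converge jointly in distribution to those of the limit model. There $\mathbf G^{(h)}(k)=\Theta_h(b(k),b(k))$, and $u^{\rm sh}$ is obtained by freezing $b=0$. The same convergence holds with the gates frozen at $b(0)$.

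*Lemma 2 (Structure of the limit):*

(i) The process $\Gamma(b)=g(b)-g(0)$ is independent of $g(0)$. The map $\Psi(b)=\Phi(b)-\Phi(0)$ satisfies $\Psi(b)\Phi(0)^*=0$. In particular, $\Theta(b,b)\succeq\Theta_*$.

(ii) $\Sigma_h$, $\Theta_h$ and $\Theta$ are odd power series in $\rho$. Their coefficients are positive semidefinite kernels in $(b,b')$.

(iii) $g$ and $\Phi$ can be taken smooth. For each multi-index $j$ there is $C=C(\phi,H,j)$ such that

$$E(\partial^jg_i(b))^2\le C(1+\|b\|)^C,\qquad \|\mathrm{Cov}\,\partial^jg(b)\|+\|\partial^j\Phi(b)\|^2\le C(1+\|b\|)^C\|\boldsymbol\rho\|.\tag{5}$$

(iv) Under Assumption 3, $\lambda_*\ge c(\phi,\Lambda)>0$ and $\lambda_0\ge c(\phi,S,H,\Lambda)>0$.

In Theorems 1–3, Assumptions 1 and 2 hold and $\phi,S,H,y_{\max},\delta$ are fixed. Put $k_0=\lceil\log^2n/(n\eta)\rceil$. All proofs are in the Appendix.

*Theorem 1 (The gates close):* There is a constant $C$ such that the following holds for all large $n$ and all $\eta\le n^{-3/2}$. If $\varepsilon_n:=(\log n)^C\sqrt{\|\boldsymbol\rho\|/n}\le1$, then at large width, with probability $1-\delta$,

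$$\|\alpha(k_0)\|\le\varepsilon_n.$$

For uniform points on the sphere, $\|\boldsymbol\rho\|/n=O(1/d+1/n)$ with high probability. A polylogarithmic dimension therefore already forces collapse.

*Theorem 2 (The gates stay closed):* Let Assumption 3 hold as well. There is a constant $C$ such that the following holds for all large $n$ and all $\eta\le n^{-3/2}$. At large width, with probability $1-\delta$, for all $k\ge k_0$ and $2\le h\le H$,

$$\|\alpha(k)\|\le\frac{\log^Cn}{\sqrt n},\qquad\|\mathbf G^{(h)}(k)\|\le\frac{\log^Cn}{n},\qquad\|u(k)-u^{\rm sh}(k)\|\le\log^Cn .$$

For $\alpha_h(0)=1$, the last difference starts at order $\sqrt n$.

*Remark 2:* Lemma 2 of [1] asserts that $\lambda_{\min}(\mathbf G^{(H)}(k))\ge\lambda_0/4$ throughout training, and the claim there that gradients do not vanish rests on it. Since $\lambda_0\ge c$, Theorem 2 contradicts that lemma already for $\sigma=\tanh$. Theorem 2 also covers the ReZero initialization $\alpha(0)=0$.

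### B. The optimal convergence rate

The shallow kernel $\Theta_*$ is present for every value of the gates. Part (a) below is the standard consequence of this. Part (b) shows that in general the residual blocks add nothing to the rate.

*Theorem 3 (The shallow rate is sharp):* Let $\varepsilon\in(0,1)$.

(a) For any data with $\lambda_*>0$ there is $\eta_0>0$ such that, for $\eta\le\eta_0$, at large width and with probability $1-\delta$,

$$\|y-u(k)\|^2\le(1-(2-\varepsilon)\eta\lambda_*)^k\|y-u(0)\|^2\quad\text{for all }k.$$

(b) There is a constant $t$ with the following property. Let the inputs be orthonormal, $n$ large, $\eta\le n^{-3/2}$ and $k=\lceil t/\eta\rceil$. At large width, with probability $1-\delta$,

$$\|y-u(k)\|^2>(1-(2+\varepsilon)\eta\lambda_*)^k\|y-u(0)\|^2 .$$

On these inputs $\lambda_*=1+c_\phi E\phi'(Z)^2$, while $\lambda_0\ge S^2/(c_\phi H^2)$.

Thus (2) fails for every fixed activation $S\phi$ with $S^2>4c_\phi H^2\lambda_*$. The step sizes of [1] are below $n^{-3/2}$ for large $n$, both here and in the next example.

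### C. Comparison with fixed-scale ResNets

Theorem 3 leaves open whether (2) holds after a loss in the constant, or with a power of $\lambda_0$. The following data rule this out.

Let $\nu$ be odd, $N=\nu^{C_0}$ and $n=N+\nu$. In $\mathbb R^{N+2}$, take $N$ orthonormal inputs with label $0$. In the plane orthogonal to them, take the inputs

$$\big(\cos(\pi j/\nu),\,\sin(\pi j/\nu)\big)\quad\text{with labels }(-1)^j,\qquad 0\le j<\nu .$$

The first group closes the gates. The second can be fitted quickly only while the gates are open.

*Theorem 4 (Exponential slowdown):* Fix $H\ge3$ and $\phi(x)=\mathrm{erf}(x/\sqrt2)$, and let Assumption 1 hold with $\alpha_h(0)=1$. There are an integer $C_0$ and constants $c,C>0$, depending only on $H$, with the following property. For each $\delta>0$, all large odd $\nu$, all $1\le S\le\nu$ and all $\eta\le n^{-3/2}$,

$$\lambda_0\ge\nu^{-C}e^{-C\nu/S},$$

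and at large width, with probability $1-\delta$:

(a) with frozen gates, $\|y-u(k)\|^2\le n^2(1-\eta\lambda_0)^k$ for all $k$;

(b) with trainable gates, $\|y-u(k)\|^2\ge\|y\|^2-1=\nu-1$ for all $k\le e^{c\nu}/\eta$.

Take $S=\nu$ and $\eta=n^{-3/2}$. Frozen gates then reach loss $\varepsilon$ in $\mathrm{poly}(n)\log(2/\varepsilon)$ iterations, while trainable gates stall for $\exp(n^{\Omega(1)})$ iterations.

Alternatively, fix any $p$ and a constant $S>Cp/c$. The activation is then independent of $n$, and the stall lasts longer than $(n/\lambda_0)^p/\eta$ iterations for large $\nu$.

## V. Conclusions

In the regime studied here, the convergence guarantee for fixed-scale ResNets does not survive training the gates. The gates cancel the random initial output by removing the residual blocks. The guaranteed rate drops to that of one hidden layer, and the slowdown can be exponential in a power of $n$.

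The mechanism needs an initial output of order one. Our results therefore do not cover a zero-initialized output layer, as in Fixup. They also leave open activations that are not odd, depth growing with $n$, and large step sizes.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\omega$ collect $a$ and the matrices $\mathbf W^{(h)}$. For one input, put $X_h=\sqrt m\,x^{(h)}$ and $Z_h=\mathbf W^{(h)}x^{(h-1)}$. The backward vectors are $U_H=a$ and

$$U_{h-1}=U_h+b_hm^{-1/2}\mathbf W^{(h)\top}(\phi'(Z_h)\odot U_h).$$

Throughout, $b$ ranges over a fixed ball.

*Step 1: moments at initialization.* Let $V$ be any $b$-derivative of $Z_h$, $X_h$ or $U_h$, of order zero or more. We claim that $E\|V\|_{2l}^{2l}=O(m)$ for every $l$.

For $Z_h$ and $X_h$ this follows by induction on $h$. Given the earlier layers, the entries of $\partial^jZ_h$ are Gaussian with variance $\|\partial^jX_{h-1}\|^2/m$.

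Next, $\partial^jU_h=\mathbf Ma$ with $\mathbf M$ independent of $a$. The matrix $\mathbf M$ is a sum of products of matrices $\mathbf W^\top/\sqrt m$ and diagonal matrices whose entries have bounded moments. Hence $E\|\mathbf Ma\|_{2l}^{2l}\le C\,E\,\mathrm{tr}(\mathbf M\mathbf M^\top)^l=O(m)$, by Hölder's inequality for Schatten norms.

Sobolev's inequality in $b$ now gives $\sup_b\|V\|_\infty\le m^{o(1)}$ with probability tending to one.

*Step 2: kernels.* We use the master theorem of [10]. It applies when the nonlinearities are polynomially bounded and the output weights are centered Gaussian, independent of the other weights, and used nowhere else. It states that coordinate averages over finitely many forward and backward passes converge almost surely. The limits are those obtained by treating each $\mathbf W^\top$ as an independent copy.

So for fixed $(b,b')$, the initial Gram matrices of the features and of the layerwise gradients converge to (3). Call the total $\omega$-gradient kernel $\Theta_m$. The initial output $g_m(b)$ is Gaussian given the hidden layers, so its finite-dimensional laws converge to those of $g$.

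By Step 1, all derivatives of these kernels and of $g_m$ have bounded expected absolute value. Sobolev's inequality gives tightness, so the convergences hold in $C^2$ on compact sets.

*Step 3: linearity in $\omega$.* Let $\|\omega-\omega(0)\|$ be bounded, and let a dot denote a derivative in a unit $\omega$-direction. We use $\|\mathbf W^{(h)}\|=O(\sqrt m)$ and $\|\cdot\|_\infty\le\|\cdot\|_2$.

Forward induction gives $\|\partial_b^j\dot Z_h\|+\|\partial_b^j\dot X_h\|\le m^{o(1)}$ for $|j|\le2$. Backward induction then gives $\|\dot U_h\|\le m^{o(1)}$. At each layer, integrating these bounds extends the sup-norm bounds of Step 1 to the whole ball, as the next induction step requires. With $\dot X_0=0$,

$$\sqrt m\,\ddot f=2\dot a^\top\dot X_H+\sum_{h=1}^Hb_h\Big\langle U_h,\ \phi''(Z_h)\odot\dot Z_h^{\odot2}+\tfrac2{\sqrt m}\phi'(Z_h)\odot\dot{\mathbf W}^{(h)}\dot X_{h-1}\Big\rangle .$$

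Thus $\|\nabla_\omega^2f\|\le m^{-1/2+o(1)}$. The same bound holds for the remainder $R$ of the linearization in $\omega$, and for $\nabla_\omega R$. Also $|\partial_b^2\dot f|\le m^{o(1)}$, so $|\partial_b^2R|\le m^{o(1)}$. A difference quotient in $b$ with increment $m^{-1/4}$ now shows that $\partial_bR\to0$ uniformly.

*Step 4: iterates.* By induction on $k$, both $b(k)$ and $\|\omega(k)-\omega(0)\|$ are bounded in probability, and

$$u(k)=g_m(b(k))-\eta\sum_{j<k}\Theta_m(b(k),b(j))(u(j)-y)+o(1).$$

Up to $o(1)$, the gate Jacobian is the derivative of this expression in $b(k)$. The limit model satisfies the same recursion without error terms. The continuous mapping theorem finishes the proof, for frozen gates as well. ∎

*Proof of Lemma 2.* By (3), $\Sigma(b,0)=\Sigma(0,0)$ and $\Theta(b,0)=\Theta(0,0)$. This gives (i).

The Hermite expansion reads

$$Q_h=\sum_j\frac{E\phi^{(j)}(\xi)\,E\phi^{(j)}(\xi')}{j!}\,\Sigma_{h-1}^j,$$

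and only odd $j$ occur. The expansion of $\dot Q_h$ has only even $j$. Sums and products preserve positive semidefinite kernels, so (ii) follows by induction.

By Gaussian integration by parts, $Q_h$ and $\dot Q_h$ have bounded derivatives of each order in the covariance entries. So the kernels are smooth, with polynomially bounded derivatives in $(b,b')$. This gives the smoothness of $g$ and $\Phi$, and the first bound in (5).

Now apply the same finite difference in $b$ and in $b'$, and set $b'=b$. By (ii), the result is a series in $\rho$ with nonnegative coefficients. Schur's inequality gives $\|\boldsymbol\rho^{\circ j}\|\le\|\boldsymbol\rho\|$ for $j\ge1$. The norm of the resulting matrix is therefore at most $\|\boldsymbol\rho\|$ times its diagonal entry. Passing to the limit proves (iii).

Under Assumption 3, $\sum_l\boldsymbol\rho_{il}^2\le\Lambda$, so $\sum_{l\ne i}|\boldsymbol\rho_{il}|^j\le2^{2-j}\Lambda$. Hence $\boldsymbol\rho^{\circ j}\succeq\mathbf I/2$ for all $j\ge j_0(\Lambda)$. Neither $\phi$ nor $\phi'$ is a polynomial, so the series of $\Theta_*$ and $\mathbf K^{(H)}$ have infinitely many positive coefficients. This proves (iv). ∎

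Strict inequalities involving finitely many iterates pass to large width by Lemma 1. From now on we work in the limit model.

### B. Basic estimates

We treat all four theorems in one setting. There is a *main group* of $N$ inputs, whose inner-product matrix has norm at most $\Lambda\in[1,N]$. There is an *extra group* of $\nu$ inputs orthogonal to them, with $\nu=0$ except in Theorem 4.

The kernels vanish at $\rho=0$, so the two groups have independent processes $g$ and orthogonal features. A tilde marks the extra group. Unmarked vectors and matrices refer to the main group. The loss $\mathcal L$ is the total loss, and $\nabla\mathcal L$ is its gradient in $\alpha$ and all weights.

Constants $c,C$ depend only on $\phi,H,y_{\max}$, and from Appendix D onward also on $\Lambda$. They do not depend on $S$. The letter $P$ denotes a quantity $(S+\nu+\log N)^C$ that may change from line to line. Only finitely many occur. We assume that $N$ is large and that each satisfies

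$$P\le N^{1/10},\qquad P\sqrt{\Lambda/N}\le1/\log N.$$

This holds in every theorem once $C$ in Theorem 1 and $C_0$ in Theorem 4 are large enough.

**Decomposition.** Put $r=u-y$, and let $s(k)=(\mathbf I-\eta\Theta_*)^k(g(0)-y)$ be the shallow residual. By Lemma 2(i),

$$
\begin{gathered}
r=s+z+F,\qquad F=\Gamma(b)+\Psi(b)v,\\
z^+=z-\eta\Theta_*(r-s),\qquad v^+=v-\eta\Psi(b)^*r,
\end{gathered}\tag{6}
$$

with $z(0)=0$ and $v(0)=0$. Here $v$ is the component of $w$ in $\ker\Phi(0)$, and $s+z=g(0)+\Phi(0)w-y$. Write $\mathbf A(b)=\partial_b\Gamma(b)$, $\mathbf J=\mathbf A(0)$ and $\mathcal B=\{\|b\|\le S\}$.

**Random estimates.** Sobolev's inequality on unit cubes turns pointwise moment bounds for a function and its derivatives into a bound on its expected supremum over $\mathcal B$ or $\mathcal B^2$. This costs a factor $P$. Markov's inequality, at the cost of a factor $\log N$, then gives a bound with probability $1-o(1)$.

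A centered Gaussian vector with covariance $\mathbf C$ has squared norm of variance $2\,\mathrm{tr}\,\mathbf C^2\le2\|\mathbf C\|\,\mathrm{tr}\,\mathbf C$. By polarization and (5), with probability $1-o(1)$,

$$\big|\langle\partial^i\Gamma(b),\partial^j\Gamma(b')\rangle-E\langle\partial^i\Gamma(b),\partial^j\Gamma(b')\rangle\big|\le P\sqrt{\Lambda N}\tag{7}$$

for all $b,b'\in\mathcal B$ and $|i|,|j|\le2$. Similarly, $N/2\le\|s(0)\|^2\le CN$, and $\|\partial^j\tilde g\|\le P$ on $\mathcal B$ for $|j|\le2$.

By independence, every vector $x$ determined by $g(0)$ satisfies

$$E\big[\sup\nolimits_{\mathcal B}\|\mathbf A^\top x\|\ \big|\ g(0)\big]\le P\sqrt\Lambda\,\|x\|.\tag{8}$$

So with probability $1-o(1)$ we also have $\sup_{\mathcal B}\|\mathbf A^\top s(0)\|\le P\sqrt{\Lambda N}$. We work on all these events.

By (5) and (7), $\|\partial^j\Gamma\|\le P\sqrt N$ and $\|\partial^j\Psi\|\le P\sqrt\Lambda$ on $\mathcal B$ for $|j|\le2$. When $\|b\|\le1$, both bounds hold with $C$ in place of $P$. Also $\mathcal L(0)\le PN$.

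**Coercivity.** We have $E\|\Gamma(b)\|^2=N(q_H(b)-1)$, where $q_1=1$ and

$$q_h=q_{h-1}+b_h^2\,E\phi(\sqrt{q_{h-1}}Z)^2.$$

The last expectation increases with $q_{h-1}$, because $\phi$ is odd and increasing. By induction, each $q_h$ is nondecreasing along rays from the origin. Hence $q_H-1\ge\|b\|^2/c_\phi$ and $b^\top\nabla q_H\ge2\|b\|^2/c_\phi$.

Write $\Gamma(b)=\int_0^1\mathbf A(tb)b\,dt$ and apply (7). For $b\in\mathcal B$ this gives

$$b^\top\mathbf A(b)^\top\Gamma(b)\ge cN\|b\|^2,\qquad\|\Gamma(b)\|^2\ge cN\|b\|^2,\qquad\mathbf J^\top\mathbf J\succeq cN\mathbf I.\tag{9}$$

**Descent.** Call a state *regular* if $\|b\|\le3S/4$, $\mathcal L\le\mathcal L(0)$, $\|v\|\le\sqrt{N/\Lambda}$ and $\|\tilde w\|\le\sqrt N$. At such a state, the first two derivatives of the predictions are at most $P\sqrt N$. Since $\eta\le N^{-3/2}$, the next step has length at most $P/\sqrt N$. Along it the same bounds hold, so $\|\nabla^2\mathcal L\|\le PN\le1/\eta$. Thus from every regular state,

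$$\mathcal L^+\le\mathcal L-\tfrac\eta2\|\nabla\mathcal L\|^2.\tag{10}$$

**The gate recursion.** Put $\tilde f=(\partial_b\tilde u)^\top\tilde r$. Then $\nabla_b\mathcal L=\mathbf A^\top\Gamma+\zeta$, where

$$\zeta=\mathbf A^\top(s+z+\Psi v)+(\partial_b\Psi\,v)^\top r+\tilde f.\tag{11}$$

By (9) and $\|\mathbf A^\top\Gamma\|\le PN\|b\|$, we have $\|b-\eta\kappa\mathbf A^\top\Gamma\|\le(1-c\eta\kappa N)\|b\|$. So if $b(j)\in\mathcal B$ for $k'\le j\le k$,

$$\|b(k+1)\|\le(1-c\eta\kappa N)^{k+1-k'}\|b(k')\|+\frac CN\max_{k'\le j\le k}\|\zeta(j)\|.\tag{12}$$

**The extra group.** We have $\tilde\Phi\tilde w=\tilde r+\tilde y-\tilde g$ and $\eta\|\tilde\Phi\|^2\le1$ on $\mathcal B$. Therefore

$$\|\tilde w^+\|^2-\|\tilde w\|^2\le-\eta\|\tilde r\|^2+2\eta\|\tilde r\|\|\tilde y-\tilde g\|\le\eta\|\tilde y-\tilde g\|^2 .$$

Put $k_0=\lceil\log^2N/(N\eta)\rceil$ and $k_1=\lceil\log^2N/\eta\rceil$. For $k\le k_1$, as long as $b$ has stayed in $\mathcal B$,

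$$\|\tilde w\|+\|\tilde r\|+\|\tilde f\|\le P.\tag{13}$$

### C. Proof of Theorem 1

Let $k<k_0$, and suppose that the states $0,\dots,k$ are regular. Since $\eta k_0\le2\log^2N/N$, equation (6) gives, for $j\le k+1$,

$$\|v(j)\|\le P\sqrt{\Lambda/N},\qquad\|z(j)\|+\|s(j)-s(0)\|\le P\Lambda/\sqrt N\le P\sqrt\Lambda .$$

By (11) and (13), $\|\zeta(j)\|\le P\sqrt{\Lambda N}$ for $j\le k$. Then (12) gives

$$\|b(k+1)\|\le(1-c\eta\kappa N)^{k+1}S/2+P\sqrt{\Lambda/N}.$$

Together with (10) and (13), this shows that state $k+1$ is regular. Since $\kappa\ge H^{-2}$, at time $k_0$ the first term is at most $Se^{-c\log^2N}\le N^{-1/2}$. Hence $\|b(k_0)\|\le P\sqrt{\Lambda/N}$. Taking $\nu=0$ and $\Lambda=\|\boldsymbol\rho\|$ proves the theorem. ∎

### D. Proofs of Theorems 2 and 3

Now let the main group satisfy Assumption 3, so that $\lambda\mathbf I\preceq\Theta_*\preceq C\mathbf I$ with $\lambda\ge c$. Then $\|s(j)\|\le C\sqrt Ne^{-\lambda\eta j}$ and $s(k)=\sum_{j\ge k}\eta\Theta_*s(j)$. Applying (8) to each summand gives, with probability $1-o(1)$,

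$$\sup_k\sup_{\mathcal B}\|\mathbf A^\top s(k)\|\le P\sqrt N.\tag{14}$$

*Lemma 3:* All states up to $k_1$ are regular, and $\sqrt N\|b(k)\|+\|z(k)\|+\|v(k)\|\le P$ for $k_0\le k\le k_1$.

*Proof.* Let $M(k)$ be the maximum of the left side over $[k_0,k]$, and put

$$D(k)=\eta\sum_{j=k_0}^ke^{-\lambda\eta j}M(j).$$

Appendix C gives $M(k_0)\le P$. Suppose that $k<k_1$ and $M(k)\le N^{1/8}$. By (10) and (13), the states up to $k$ are regular. On $[k_0,k]$ we have $\|b\|\le1$ and

$$\|r-s\|+\|\partial_bF-\mathbf J\|\le CN^{1/8},\qquad\|F-\mathbf Jb\|\le1.\tag{15}$$

All sums below run over $k_0\le j\le k$.

*The block weights.* Since $\|\Psi(b)\|\le C\|b\|$, step $j$ changes $v$ by at most $C\eta(e^{-\lambda\eta j}M(j)+1)$. So $\|v(k+1)\|\le P+CD(k)$.

*The shallow weights.* Let $\Pi$ be the orthogonal projection onto $(\mathrm{range}\,\mathbf J)^\perp$, and put

$$\mu=r-s-\Pi z=(\mathbf I-\Pi)(r-s)+\Pi(F-\mathbf Jb).$$

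We have the identity

$$\mathbf J^\top(r-s)=\nabla_b\mathcal L-\tilde f-(\partial_bF)^\top s-(\partial_bF-\mathbf J)^\top(r-s).$$

By (14), $\|(\partial_bF)^\top s\|\le P\sqrt N+C\|v\|\|s\|$. Using (9), (13) and (15), we obtain

$$\|\mu(j)\|\le C\|\nabla_b\mathcal L(j)\|/\sqrt N+P+Ce^{-\lambda\eta j}M(j).$$

By (10) and Cauchy–Schwarz, $\eta\sum\|\nabla_b\mathcal L\|\le P\sqrt N$. Hence $\eta\sum\|\mu\|\le P+CD(k)$.

The update $z^+=z-\eta\Theta_*(\Pi z+\mu)$ gives $\|\Pi z^+\|\le(1-\eta\lambda)\|\Pi z\|+C\eta\|\mu\|$. Summing yields $\eta\sum\|\Pi z\|\le P+CD(k)$. The same update then gives $\|z(k+1)\|\le P+CD(k)$.

*The gates.* The two bounds just proved also hold at earlier indices. By (11), (13) and (14), for $j\le k$,

$$\|\zeta(j)\|\le P\sqrt N+C\sqrt N(\|z(j)\|+\|v(j)\|)\le\sqrt N(P+CD(k)).$$

So (12) gives $\sqrt N\|b(k+1)\|\le P+CD(k)$.

Altogether $M(k+1)\le P+CD(k)$, and likewise at earlier indices. Since $\eta\sum_je^{-\lambda\eta j}\le C$, the discrete Grönwall inequality gives $M(k+1)\le P\le N^{1/8}$, with $P$ independent of $k$. This closes the induction. ∎

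We also need a bound on the path length. Suppose that (10) holds and $\|\nabla\mathcal L\|^2\ge2\lambda\mathcal L$. Then

$$\eta\|\nabla\mathcal L\|\le\frac{2(\mathcal L-\mathcal L^+)}{\sqrt{2\lambda\mathcal L}}\le\frac3{\sqrt\lambda}\big(\sqrt{\mathcal L}-\sqrt{\mathcal L^+}\big).\tag{16}$$

*Proof of Theorem 2.* Here $\nu=0$, so Lemma 2(i) gives $\|\nabla\mathcal L\|^2\ge2\lambda\mathcal L$. On $[k_0,k_1]$, Lemma 3 bounds both $b$ and $u-u^{\rm sh}=z+F$.

By (10), $\mathcal L(k_1)\le PNe^{-\lambda\log^2N}\le N^{-4}$. By (16) and induction, all later states are regular and lie within $CN^{-2}$ of state $k_1$. So for $k\ge k_1$ we have $\|b\|\le P/\sqrt N$ and $\|r\|,\|s\|\le1$.

Finally, Lemma 2(ii) and Schur's inequality give $\|\Theta_h(b,b)\|\le\Lambda\,\Theta_h(1;b,b)\le Cb_h^2$ for $h\ge2$ and $\|b\|\le1$. ∎

*Proof of Theorem 3.* (a) Choose deterministic $R$ and $M$ such that the following hold with probability at least $1-\delta/2$. First, $3\sqrt{\mathcal L(0)/\lambda_*}\le R$. Second, $\|\nabla\mathcal L\|,\|\nabla^2\mathcal L\|\le M$ within distance $R+1$ of the initial state.

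Let $\eta\le\varepsilon/(2M)$. Any step taken within distance $R$ then satisfies

$$\mathcal L^+\le\mathcal L-(1-\varepsilon/4)\eta\|\nabla\mathcal L\|^2\le(1-(2-\varepsilon/2)\eta\lambda_*)\mathcal L .$$

By (16) with $\lambda=\lambda_*$, the iterates stay within distance $R$. Since $\mathcal L(0)>0$ almost surely, the claimed inequality is strict for $k\ge1$.

(b) Here $\Theta_*=\lambda_*\mathbf I$, with the stated value of $\lambda_*$. Theorem 2 gives

$$\|r(k)\|\ge(1-\eta\lambda_*)^k\sqrt{n/2}-P.$$

By (7), $\|r(0)\|^2\le C_Sn$ with $C_S$ independent of $n$. For fixed $t$ and large $n$, the ratio $\|r(k)\|^2/\|r(0)\|^2$ is therefore at least $e^{-2\lambda_*t}/(4C_S)$. For large $t$, this exceeds $e^{-(2+\varepsilon)\lambda_*t}\ge(1-(2+\varepsilon)\eta\lambda_*)^k$.

With $q=q_{H-1}(b(0))\ge1$, the Gaussian Poincaré inequality gives

$$\lambda_0=\kappa\,q\,E\phi'(\sqrt qZ)^2\ge\kappa\,E\phi(\sqrt qZ)^2\ge\kappa/c_\phi.\qquad∎$$

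### E. Proof of Theorem 4

The orthonormal inputs form the main group, with $\Lambda=1$. The circle is the extra group. For this activation $c_\phi=3$. When $b'=b$, the standard Gaussian integrals give

$$t_h=\frac{\Sigma_{h-1}}{1+q_{h-1}},\qquad Q_h=\frac2\pi\arcsin t_h,\qquad\dot Q_h=\frac{2}{\pi(1+q_{h-1})\sqrt{1-t_h^2}}.\tag{17}$$

**Step 1: Fourier analysis.** Let $e_p=(e^{\mathrm ip\pi l/\nu})_{0\le l<\nu}$, and let $\pi_j$ be the law of a simple random walk after $j$ steps. Expanding $\cos^j$ gives

$$\tilde{\boldsymbol\rho}^{\circ j}=\sum_p\pi_j(p)\,e_pe_p^*.$$

The vectors $e_p$ with $p$ odd and $-\nu<p\le\nu$ form an orthogonal basis, and $\tilde y=e_\nu$. The entropy bound for binomial coefficients gives $\pi_j(p)\ge e^{-p^2/j}/(j+1)$ on the support of $\pi_j$. So for odd $j$,

$$\tilde y^\top\tilde{\boldsymbol\rho}^{\circ j}\tilde y=0\quad(j<\nu),\qquad\tilde{\boldsymbol\rho}^{\circ j}\succeq\frac{e^{-\nu^2/j}}{j+1}\mathbf I\quad(j\ge\nu).\tag{18}$$

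The second bound holds trivially on the main group as well.

**Step 2: the initial kernel.** Take $b=b(0)$ and $q=q_{H-1}$. Since $H\ge3$, we have $q\ge q_2=1+\kappa/3$. By (17),

$$\Theta_H=\frac{2\kappa}\pi\,\frac{t_H}{\sqrt{1-t_H^2}},\qquad t_H=\frac q{1+q}\,\chi(\rho),\qquad\chi=\frac{\Sigma_{H-1}}q.$$

By Lemma 2(ii), $\chi$ is the generating function of a random odd positive integer. Its mean is $\chi'(1)\le C(1+S^2)^H$, because $\partial_\rho\Sigma_h=(1+\kappa\dot Q_h)\partial_\rho\Sigma_{h-1}$ for $h\ge2$.

Choose an odd $l\in[\nu S,3\nu S]$. The coefficient of $t^l$ in $t/\sqrt{1-t^2}$ is at least $1/l$. Moreover $\chi^l=E\rho^M$, where $M\ge l$ is odd with mean $l\chi'(1)$. By (18) and Jensen's inequality,

$$\lambda_0\ge\frac{2\kappa}{\pi l}\,e^{-l/q}\,\frac{e^{-\nu^2/l}}{l\chi'(1)+1}\ge\nu^{-C}e^{-C\nu/S}.$$

With frozen gates, each step multiplies the full residual by $\mathbf I-\eta\Theta$, where $\lambda_0\mathbf I\preceq\Theta\preceq P\mathbf I$. Since $2\mathcal L(0)\le PN<n^2$, part (a) follows.

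**Step 3: the kernel at small gates.** Let $\|b\|\le1$. Then $q_h\le2$, so $t_h\le2/3$ at $\rho=1$. By (17) and induction on $h$, there is $R=R(H)>1$ such that all the series converge at $\rho=R$, with $t_h\le3/4$ and $\Theta(R;b,b)\le C$. Then (18) gives $\tilde y^\top\tilde\Theta(b,b)\tilde y\le C\nu^2R^{-\nu}$. So for $\tau=e^{-c\nu}$ with a small $c>0$,

$$\|\tilde\Phi(b)^*\tilde y\|\le\tau^4\qquad(\|b\|\le1).\tag{19}$$

For fixed $b$, write $\tilde g(b)=\tilde\Sigma(b,b)^{1/2}\xi$ with $\xi\sim\mathcal N(0,\mathbf I_\nu)$. We have $\tilde\Sigma(b,b)\preceq\tilde\Theta(b,b)$ and $\Pr(\|\xi\|>\nu)\le e^{-c\nu^2}$. Take a union bound over a $\tau^4$-net of the unit ball with $e^{O(\nu)}$ points. Since $\tilde g$ and $\tilde\Phi$ are $P$-Lipschitz, with probability $1-o(1)$,

$$|x^\top\tilde g(b)|\le P\big(\|\tilde\Phi(b)^*x\|+\tau^4\|x\|\big)\qquad(x\in\mathbb R^\nu,\ \|b\|\le1).\tag{20}$$

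**Step 4: the gates cannot reopen.** We bound the path length by an argument of Łojasiewicz type. At time $k_1$, Lemma 3 and (13) show that $\mathcal L$, $\sqrt N\|b\|$, $\|s+z\|$, $\|v\|$ and $\|\tilde w\|$ are all at most $P$. Put

$$T=\lfloor\tau^{-2}/\eta\rfloor,\qquad\ell(k)=\eta\sum_{k_1\le j<k}\|\nabla\mathcal L(j)\|.$$

We prove by induction that $\|b(k)\|\le1/2$ and $\ell(k)\le N^{1/8}$ for $k_1\le k\le T$.

Suppose this holds up to some $k<T$. Those states are regular. Hence on $[k_1,k+1]$ we have $\mathcal L\le P$, $\|b\|\le1$ and $\|\tilde w\|\le N$. By (19) and (20), on that interval

$$|\tilde y^\top\tilde u|\le\tau^3,\qquad|\tilde r^\top\tilde g|\le P\|\nabla\mathcal L\|+\tau^3.\tag{21}$$

Let $\ell=\ell(k+1)$, and let $V$ be the maximum of $\|\tilde w\|$ on the interval. We bound each in terms of the other.

First, $-\tilde r^\top\tilde u\le\tilde y^\top\tilde u$, so

$$
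\begin{aligned}
\|\tilde w^+\|^2-\|\tilde w\|^2&=-2\eta\,\tilde r^\top(\tilde u-\tilde g)+\eta^2\|\tilde\Phi^*\tilde r\|^2\\
&\le4\eta\tau^3+P\eta\|\nabla\mathcal L\|+\eta^2\|\nabla\mathcal L\|^2 .
\end{aligned}
$$

Summing and using (10) gives

$$V^2\le P(1+\ell).\tag{22}$$

Second, put

$$\Delta=\mathcal L-\tfrac\nu2+2\tau^3=\tfrac12\|r\|^2+\tfrac12\|\tilde u\|^2-\tilde y^\top\tilde u+2\tau^3\ \ge\ \tau^3.\tag{23}$$

By (21),

$$\|\tilde u\|^2=\tilde r^\top\tilde g+\langle\tilde\Phi^*\tilde r,\tilde w\rangle+\tilde y^\top\tilde u\le(P+V)\|\nabla\mathcal L\|+2\tau^3 .$$

On the main group, $\|r\|\le P$ and $\sqrt\lambda\|r\|\le\|\nabla\mathcal L\|$, so $\|r\|^2\le P\|\nabla\mathcal L\|$. Thus $\Delta\le(P+V)\|\nabla\mathcal L\|+4\tau^3$.

At a step with $\Delta\ge8\tau^3$, inequality (10) gives

$$\eta\|\nabla\mathcal L\|\le\frac{2(\Delta-\Delta^+)}{\|\nabla\mathcal L\|}\le4(P+V)\log\frac{\Delta}{\Delta^+}.$$

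These steps have total length at most $4(P+V)\log(P/\tau^3)\le P(1+V)$. Since $\Delta$ is nonincreasing, the other steps form a final segment, on which $\eta\sum\|\nabla\mathcal L\|^2\le16\tau^3$. Their total length is at most $\sqrt{16\tau^3\eta T}\le1$.

Hence $\ell\le P(1+V)$. Combined with (22), this gives $\ell\le P\le N^{1/8}$.

At time $k+1$, it follows that $\|s+z\|$, $\|v\|$ and $\|r\|$ are at most $P$. By (6), $\|\Gamma(b)\|\le P$. By (9), $\|b(k+1)\|\le P/\sqrt N\le1/2$. These bounds do not depend on $k$, so the induction closes.

By (23), $2\mathcal L(T)\ge\nu-2\tau^3>\nu-1$. The loss is nonincreasing on $[0,T]$, so this bound holds for every $k\le T$. This proves (b). ∎
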